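\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Xb}{\overline{X}_n}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\begin{center}
{\bf HOW MUCH DEFINITENESS DOES THE GAMMA CHARACTERIZATION NEED?\\
COUNTEREXAMPLES AND A SHARP MOMENT CONDITION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent
{\bf Abstract.} Lin and Stoyanov proved that a positive continuous density on $(0,\infty)$ is a gamma density if and only if the sample mean $\Xb$ is independent of $Z_n/\Xb$. Here $n\ge3$, and $Z_n$ is any nonnegative, continuous, {\it definite} function of the ordered residuals that is homogeneous of degree 1. We show that definiteness cannot be given up even on finitely many rays. For every $n\ge3$ and $0<p<n-1$ we construct a positive real-analytic non-gamma density and a statistic $Z_n$ for which the independence holds. The statistic meets all the requirements except that it vanishes on finitely many rays, and $\E(S_n/Z_n)^p<\infty$, where $S_n$ is the sample standard deviation. The range of $p$ is optimal: for positive continuous densities, the characterization remains true if definiteness is replaced by $\E(S_n/Z_n)^{n-1}<\infty$.

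\smallskip
{\bf Key words}: gamma distribution, characterization of distributions, independence, sample mean, definite statistics, log-periodic density, elimination of randomization.

\smallskip
{\bf Mathematics Subject Classification 2020:} 62E10, 60E05, 62G30}

\bigskip
{\bf 1. Introduction.} Let $X_1,\ldots,X_n$ be independent observations from a distribution $F$ on $(0,\infty)$. Denote by $X_{(1)}\le\cdots\le X_{(n)}$ their order statistics, by $\Xb$ their mean, and put $S_n^2=\frac1{n-1}\sum_i(X_i-\Xb)^2$. We call $F$ a {\it gamma distribution} if it has a density proportional to $x^{a-1}\e^{-x/b}$ with $a,b>0$. In this case $\Xb$ is independent of every scale-invariant statistic, and by the theorem of Lukacs [11] no other non-degenerate law has this property. Often one statistic is enough.

\smallskip
{\bf Known result} (Hwang and Hu [6], [7]): {\it Let $n\ge3$, let $F$ have a positive continuous density, and let $Z_n$ be $S_n$, the sample range or Gini's mean difference. Then $\Xb$ and $Z_n/\Xb$ are independent only if $F$ is a gamma distribution.}

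\smallskip
The work closest to ours is that of Lin and Stoyanov [9], who obtained this conclusion for all {\it feasible definite statistics}; see Theorem A below. Analogous results for the normal law are due to Anosov [1], Klebanov [8], and Hu and Lin [5]. In all these results the statistic is definite, that is, it vanishes only when all the observations coincide. The proof in [9] uses this when it lets $Z_n/\Xb$ tend to zero. One may ask whether the theorem itself needs it.

We show that it does, for every $n\ge3$, and we find the exact order of the moment of $S_n/Z_n$ which can replace it. To our knowledge no such counterexample has been given before. Our densities are log-periodic perturbations of a gamma density, a device familiar from the moment problem [4]. We first construct a randomized statistic and then remove the randomization, an idea which goes back to Dvoretzky, Wald and Wolfowitz [2]. Their theorem does not apply here, since we have a continuum of constraints and need a continuous statistic.

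Section 2 contains the definitions and Section 3 the results. Section 4 collects the lemmas for the construction, which is carried out in Section 5. The matching characterization is proved in Section 6, and Section 7 lists two questions. The symbol $\ind$ denotes independence.

\bigskip
{\bf 2. Definite and semidefinite statistics.} Let
\[
{\bf A}=\Big\{\lambda\in\R^n:\ \lambda_1\le\cdots\le\lambda_n,\ \sum_i\lambda_i=0\Big\},\qquad
{\bf A}_n=\Big\{\lambda\in{\bf A}:\ \sum_i\lambda_i^2=n-1\Big\}.
\]
A {\bf\emph{base function}} $U:{\bf A}\to[0,\infty)$ defines the statistics
\[
Z_n=U(X_{(1)}-\Xb,\ldots,X_{(n)}-\Xb),\qquad V_n=Z_n/\Xb .
\]
In [5], [9], $U$ is called {\it feasible definite} (of degree 1) if

(i) \ $U$ is continuous;

(ii) \ $U(\lambda)>0$ for all $\lambda\ne0$;

(iii) \ $U(s\lambda)=sU(\lambda)$ for all $s>0$ and $\lambda\in{\bf A}$.

\noindent
We call $U$ {\bf\emph{semidefinite}} if it satisfies (i) and (iii).

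\smallskip
{\bf Theorem A} ([9], Theorem 1). {\it Let $n\ge3$, let $F$ have a positive continuous density on $(0,\infty)$, and let $U$ satisfy {\rm (i)--(iii)}. Then $\Xb\ind V_n$ if and only if $F$ is a gamma distribution.}

\smallskip
For a semidefinite $U$, condition (ii) says precisely that $S_n/Z_n$ is bounded. A natural scale of weaker conditions is therefore
\[
{\rm(ii)}_p\qquad \E\,(S_n/Z_n)^p<\infty,\qquad\qquad 0<p<\infty .
\]
Each of them implies that $Z_n>0$ almost surely.

\bigskip
{\bf 3. Main results: Theorems 1 and 2 and Corollaries.} Our principal result is the following family of examples.

\medskip
{\bf Theorem 1.} {\it Let $n\ge3$, $0<p<n-1$, $\omega>0$ and $0<\varepsilon<1$. There is $a_0>0$ with the following property. If $0<a<a_0$ and $F$ has the non-gamma density
\begin{equation}\label{f}
f(x)={\rm const}\cdot x^{a-1}\e^{-x}\big(1+\varepsilon\cos(\omega\log x)\big),\qquad x>0,
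\end{equation}
then there is a semidefinite base function $U$, vanishing only on finitely many rays of ${\bf A}$, such that}
\[
\E\,(S_n/Z_n)^p<\infty\qquad\mbox{\it and}\qquad \Xb\ \ind\ Z_n/\Xb .
\]

{\it Remark} 1. The density \eqref{f} is positive and real-analytic on $(0,\infty)$, and has finite moments of all positive orders. For small $\varepsilon$ its ratio to a gamma density is uniformly close to 1. There is no such example for $n=2$, where ${\bf A}$ is a single ray.

\medskip
{\bf Theorem 2.} {\it Let $n\ge3$ and let $F$ have a positive continuous density on $(0,\infty)$. Let $U$ be a Borel base function satisfying {\rm (iii)}, and suppose that $\E\,(S_n/Z_n)^{n-1}<\infty$. Then}
\[
\Xb\ \ind\ Z_n/\Xb\quad\Longleftrightarrow\quad F\mbox{ \it is a gamma distribution}.
\]

Theorem 2 contains Theorem A, and its proof does not use Anosov's theorem. The two theorems together give the following.

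\medskip
{\bf Corollary 1.} {\it For each $n\ge3$, Theorem A remains true with {\rm (ii)} replaced by ${\rm(ii)}_p$ if and only if $p\ge n-1$.}

\medskip
{\bf Corollary 2.} {\it For each $n\ge3$, Theorem A becomes false if {\rm (ii)} and {\rm (iii)} are kept but $U$ is allowed to be discontinuous on finitely many rays.}

\smallskip
To see this, redefine the function of Theorem 1 as $U(\lambda)=|\lambda|$ on the rays where it vanishes. This changes $Z_n$ only on a null set.

\medskip
{\bf Corollary 3.} {\it Let $n\ge3$ and let $F$ have a bounded, positive, continuous density on $(0,\infty)$. The equivalence in Theorem 2 holds for every semidefinite $U$ such that
\begin{equation}\label{M}
\int_{{\bf A}_n}U(\lambda)^{-(n-1)}\dd\lambda<\infty ,
\end{equation}
where ${\rm d}\lambda$ is surface measure. In particular, it holds for the geometric mean difference $Z_n=\prod_{i<j}|X_i-X_j|^{2/(n(n-1))}$, which is not definite.}

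\smallskip
Indeed, replace the density $f$ by ${\rm const}\cdot\e^{-x}f(x)$. This multiplies the joint density by a function of $\Xb$, so independence is preserved. The density of the Studentized ordered residuals at $\lambda\in{\bf A}_n$ is now at most $C\iint_{0<s<x/|\lambda_1|}s^{n-2}\e^{-nx}\dd s\dd x$, which is bounded. So \eqref{M} implies ${\rm(ii)}_{n-1}$. By Theorem 2 the new density, and hence $f$, is gamma. For the last assertion we use that $\prod_{i<j\le k}|x_i-x_j|^{-\beta}$ is locally integrable on $\R^k$ when $\beta<2/k$ (Mehta's integral, [12], Chapter 17). We have $\beta=2/n$, and at most $n-1$ coordinates of a point of ${\bf A}_n$ coincide.

\bigskip
{\bf 4. A convolution equation and auxiliary lemmas.} In Sections 4 and 5 we fix $n,p,\omega,\varepsilon$ and a number $q\in(p,n-1)$, and we assume $0<a\le1/(2n)$. Let $\cT_m$ be the space of real trigonometric polynomials in $\phi$ of degree at most $m$, with any fixed norm $|\cdot|$. We write $h[k]$ for the coefficient of $\e^{\ii k\phi}$ in $h$. Real vector spaces and linear maps are complexified when necessary. Put $P(\phi)=1+\varepsilon\cos\phi$, $s_k=a+\ii k\omega$, and
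\[
g(x)=x^{a-1}P(\,\cdot+\omega\log x)=\sum_{k=-1}^1P[k]\,x^{s_k-1}\e^{\ii k\phi}\in\cT_1,\qquad x>0 .
\]

The rays of ${\bf A}$ are spanned by the vectors $\eta-{\bf 1}/n$, where ${\bf 1}=(1,\ldots,1)$ and $\eta$ runs over the simplex
\[
{\bf B}=\Big\{\eta:\ 0=\eta_1\le\eta_2\le\cdots\le\eta_n,\ \sum_i\eta_i=1\Big\}.
\]
Let ${\rm d}\eta={\rm d}\eta_2\cdots{\rm d}\eta_{n-1}$ and ${\bf B}_+=\{\eta\in{\bf B}:\eta_2>0\}$. A {\it cell} is a compact convex polytope of dimension $n-2$ contained in ${\bf B}_+$.

Almost surely the sample has a unique representation
\[
X_{(i)}=\Sigma\,\theta_i,\qquad \theta_i=y+\e^{-\tau}\eta_i,\qquad y=(1-\e^{-\tau})/n,
\]
with $\Sigma=n\Xb$, $\tau>0$ and $\eta\in{\bf B}_+$. In this section $y$ always denotes this function of $\tau$. The Jacobian is a constant times $\Sigma^{n-1}\e^{-(n-1)\tau}$. Thus, under \eqref{f}, the density of $(\Sigma,\tau,\eta)$ at $(s,\tau,\eta)$ is proportional to $s^{na-1}\e^{-s}$ times the value at $\phi=\omega\log s$ of
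\[
K_\eta(\tau)=\e^{-(n-1)\tau}g(y)M_\eta(y)\in\cT_n,\qquad
M_\eta(y)=\prod_{i=2}^ng\big(\eta_i+y(1-n\eta_i)\big)\in\cT_{n-1}.
\]
The function $M_\eta(y)$ is smooth on ${\bf B}_+\times[0,1/n]$. For a cell $Q$ we write $K_Q=\int_QK_\eta\dd\eta$ and $M_Q=\int_QM_\eta\dd\eta$. All functions of $\tau$ or $t$ are extended by zero to the negative half-line. Since $q<n-1$ and the Dirichlet integral converges,
\begin{equation}\label{H}
\int_{\bf B}\!\int(1+\tau)\e^{q\tau}|K_\eta|\dd\tau\dd\eta<\infty,\qquad
\int_{\bf B}\!\int K_\eta\dd\tau\dd\eta\in\R H .
\end{equation}
Here $H=\E\prod_iP(\,\cdot+\omega\log\Theta_i)\in\cT_n$, and $\Theta$ has the Dirichlet$(a,\ldots,a)$ law.

\medskip
{\bf Lemma 1.} {\it Let $T:{\bf B}\to[0,\infty]$ be continuous and finite almost everywhere, and suppose that
\begin{equation}\label{main}
\int_{\bf B}K_\eta\big(t-T(\eta)\big)\dd\eta\in\R H\qquad\mbox{for almost all }t .
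\end{equation}
Then $U\big(r(\eta-{\bf 1}/n)\big)=r\e^{-T(\eta)}/n$, $r\ge0$, defines a semidefinite base function. Under \eqref{f} we have $\Xb\ind V_n$ and $S_n/Z_n\le n\e^{T(\eta)}$.}

\smallskip
{\it Proof.} The ordered residuals form the vector $\Sigma\e^{-\tau}(\eta-{\bf 1}/n)$. This gives the bound on $S_n/Z_n$ and shows that $-\log V_n=\tau+T(\eta)$. By \eqref{main}, the density of $(\Sigma,-\log V_n)$ at $(s,t)$ is $s^{na-1}\e^{-s}H(\omega\log s)$ times a function of $t$. \qed

\medskip
Let $\cA$ be the convolution Banach algebra of complex measures $\mu=c\delta_0+h(\tau)\dd\tau$ on $[0,\infty)$ with norm $\|\mu\|=\int\e^{q\tau}\dd|\mu|<\infty$. Let $\cA_0$ be the ideal $\{c=0\}$. We use the same symbols for vector-valued measures. It is classical [3] that the nonzero multiplicative functionals on $\cA$ are $\mu\mapsto c$ and the Laplace transforms $\mu\mapsto\hat\mu(z)$, ${\rm Re}\,z\ge-q$. For ${\rm Re}\,s>0$ put
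\[
J_s(\tau)=\frac{\tau^{s-1}\e^{-(n-1)\tau}}{\Gamma(s)},\qquad\mbox{so that}\quad \hat J_s(z)=(z+n-1)^{-s},\quad J_s*J_{s'}=J_{s+s'}.
\]
With $\cD=({\rm d}/{\rm d}\tau+n-1)^4$, every $h\in C^4(\R)$ vanishing on $(-\infty,0]$ satisfies $h=J_4*\cD h$.

For $j=1,2,3$, a kernel {\it of order $j$ and size at most $A$} is a sum $\sum_{|k|\le j}J_{ja+\ii k\omega}*\mu_k$ with $\mu_k\in\cA$ and $\sum_k\|\mu_k\|\le A$. Under convolution, orders add and sizes multiply.

\medskip
{\bf Lemma 2.} {\it If $h$ is smooth on $[0,1/n]$ and $0<{\rm Re}\,s\le3$, then
\begin{equation}\label{frac}
\e^{-(n-1)\tau}y^{s-1}h(y)=J_s*\big(n^{1-s}\Gamma(s)h(0)\delta_0+\mu\big),\qquad\mu\in\cA_0 .
\end{equation}
For a fixed cell $Q$, the kernel $aK_Q-J_aM_Q^0$ has order 1 and size $O(a)$ as $a\to0$, where}
\[
M_Q^0=n\int_Q\prod_{i=2}^n\eta_i^{-1}P(\,\cdot+\omega\log\eta_i)\dd\eta\in\cT_{n-1}.
\]

{\it Proof.} Write $y^{s-1}h(y)=\tau^{s-1}\tilde h(\tau)$. The function $\tilde h$ is smooth on $[0,\infty)$ and its derivatives grow at most polynomially. Its Taylor terms $c_j\tau^j$, $0\le j\le4$, contribute $c_j\Gamma(s+j)J_{s+j}$. The remainder contributes a function in $C^4(\R)$ which lies in $J_4*\cA_0=J_s*J_{4-s}*\cA_0$. This proves \eqref{frac}. It also shows that $\|\mu\|$ stays bounded when $s$ and each derivative of $h$ stay bounded. Now take $s=s_k$ and $h=P[k]\e^{\ii k\phi}M_Q$, and use $a\Gamma(a)=1+O(a)$ and $\Gamma(a\pm\ii\omega)=O(1)$. \qed

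\medskip
Let $\phi_0$ be a non-real zero of $P$, chosen so that
\[
\zeta(\alpha):=P(\phi_0+\alpha)=1-\cos\alpha+\ii\sqrt{1-\varepsilon^2}\,\sin\alpha .
\]
Define $\Pi:\cT_n\to\R^2$ by $\Pi h=({\rm Re}\,h(\phi_0),{\rm Im}\,h(\phi_0))$. Its kernel is $P\cT_{n-1}$.

\medskip
{\bf Lemma 3.} {\it {\rm (a)} As $a\to0$, we have $H=P+O(a)$ and $H[n]=O(a^2)$.

{\rm (b)} There are cells $Q_1,\ldots,Q_{m_0}$ and numbers $d_l>0$, not depending on $a$, such that}
\[
\sum_{l\le m_0}d_l\,\Pi M^0_{Q_l}=0,\qquad \Delta_0:=\det\big(\Pi M^0_{Q_1},\Pi M^0_{Q_2}\big)>0 .
\]

{\it Proof.} (a) For $k_j\in\{-1,0,1\}$,
\[
\E\prod_j\Theta_j^{\ii k_j\omega}=\frac{\Gamma(na)}{\Gamma(na+\ii\omega\sum_jk_j)}\prod_j\frac{\Gamma(a+\ii k_j\omega)}{\Gamma(a)}.
\]
This is $1/n+O(a)$ if exactly one $k_j$ is nonzero, and $O(a^{N-1})$ if $N\ge2$ of them are. Expand the product defining $H$ and recall that $n\ge3$.

(b) It suffices to show that the convex cone generated by all the vectors $\Pi M^0_Q$ is $\R^2$. For then we pick two of them with positive determinant and write minus their sum as a positive combination of such vectors.

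Suppose the cone lies in a closed half-plane. Shrinking $Q$ to points, we find a complex $c\ne0$ with ${\rm Re}\,\big(c\prod_{i\ge2}\zeta(\omega\log\eta_i)\big)\ge0$ on ${\bf B}_+$. At an interior point with $\eta_2=\e^{-2\pi k/\omega}$, $k\in\mathbb N$, this function vanishes, and hence so does its derivative in $\eta_2$. Thus
\[
{\rm Re}\,\Big(\ii c\prod_{i\ge3}\zeta(\omega\log\eta_i)\Big)=0
\]
at such points. If $n\ge4$, fix small $\eta_3<\cdots<\eta_{n-1}$ with $\zeta(\omega\log\eta_i)\ne0$. Two suitable large values of $k$ give values of $\omega\log\eta_n$ which are distinct and nonzero modulo $2\pi$. The corresponding values of $\zeta$ are linearly independent over $\R$, because ${\rm Im}\,\zeta(\alpha)/{\rm Re}\,\zeta(\alpha)=\sqrt{1-\varepsilon^2}\cot(\alpha/2)$. Hence $c=0$, a contradiction. \qed

\medskip
Next we show that near the vertex $(0,\ldots,0,1)$ of ${\bf B}$ the kernels are almost point masses at $\tau=0$.

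\medskip
{\bf Lemma 4.} {\it For each sufficiently small $a$ there are $G\in\cT_{n-1}$, cells $D_r\subset\{r\le\eta_2\le2r\}$ for $0<r\le1/(2n)$, and positive numbers $c_r={\rm const}\cdot r^{-(n-1)a}$, such that
\begin{equation}\label{vertex}
\Big|\int c_rK_{D_r}\dd\tau-P\,G(\,\cdot+\omega\log r)\Big|+\int\min(\tau,1)\e^{q\tau}|c_rK_{D_r}|\dd\tau\le C(a)\,r^{1/2}.
\end{equation}
Moreover, with $c>0$ independent of $a$,}
\begin{equation}\label{G}
c\le G[0]\le1/c,\qquad |G[k]|\ge c\quad(|k|\le n-2),\qquad |G[\pm(n-1)]|\ge ca .
\end{equation}

{\it Proof.} For $\xi_1=0$ and $1\le\xi_2\le\cdots\le\xi_{n-1}\le2$ put $G_\xi=a\int_0^\infty\prod_{i<n}g(x+\xi_i)\dd x$. When $\xi_2=\cdots=\xi_{n-1}=1$, the beta integral gives
\[
G_\xi=a\sum_{|k|\le1}\ \sum_{|j|\le n-2}P[k]\,P^{n-2}[j]\;B\big(s_k,\ n-2-(n-1)a-\ii(k+j)\omega\big)\,\e^{\ii(k+j)\phi}.
\]
As $a\to0$, we have $aB\to1$ for $k=0$, while $B$ has a finite nonzero limit for $k=\pm1$. Also $P^{n-2}[j]>0$ for $|j|\le n-2$. So this $G_\xi$ satisfies \eqref{G}. With $c$ halved, the same is true of the average $G$ of $G_\xi$ over a small polytope $D$ of vectors $(\xi_2,\ldots,\xi_{n-1})$ near $(1,\ldots,1)$.

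Let $D_r=\{\eta:(\eta_2,\ldots,\eta_{n-1})\in rD\}$ and $c_r=ar^{-(n-1)a}/(n|D|)$. Substitute $\eta_i=r\xi_i$ for $i<n$, and $\e^\tau=1+nrx$. Then $\theta_i=r\e^{-\tau}(x+\xi_i)$ for $i<n$, and
\[
c_rK_\eta(\tau)\dd\tau\dd\eta=\frac a{|D|}\,\e^{-(1+(n-1)a)\tau}\,g(\theta_n)\Big[\prod_{i<n}g(x+\xi_i)\Big](\,\cdot+\omega\log r-\omega\tau)\dd x\dd\xi .
\]
Here $\theta_n\ge1/n$, $\tau\le nrx$ and $0\le1-\theta_n\le C(r+\min(\tau,1))$. With $q'=\max(0,q-1-(n-1)a)$, both terms in \eqref{vertex} are therefore at most
\[
C\int_0^\infty\big(r+\min(rx,1)\big)(1+rx)^{q'}x^{a-1}(1+x)^{(n-2)(a-1)}\dd x .
\]
The integral converges because $q'+(n-1)(a-1)<-1$. Splitting it at $x=1/r$ shows that it is at most $C(a)r^{1-2a}$. \qed

\medskip
The last lemma says that finitely many cells can correct every smooth error, and can reproduce every kernel $K_\eta$.

\medskip
{\bf Lemma 5.} {\it For each sufficiently small $a$, the list in Lemma 3 can be extended to a list of cells $Q_1,\ldots,Q_m$ with the following properties.

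{\rm (a)} There are real measures $R_l\in\cA$, with values in the dual of $\cT_n$, such that for every locally integrable $\Phi:[0,\infty)\to\cT_n$,
\[
J_4*\Phi=\sum_lK_{Q_l}*(R_l*\Phi).
\]

{\rm (b)} There are real scalar measures $N_l(\eta)\in\cA$, $\eta\in{\bf B}_+$, and a positive $\mu_*\in\cA$ such that $K_\eta=\sum_lK_{Q_l}*N_l(\eta)$, and for every cell $Q$ we have the inequality of measures}
\[
|N_l(\eta)-N_l(\eta')|\le C_Q\,|\eta-\eta'|\,\mu_*,\qquad\eta,\eta'\in Q .
\]

{\it Proof. Step 1. The jets $\big(M_Q^{(j)}(0)\big)_{0\le j\le4}$ of all cells span $(\cT_{n-1})^5$.} Otherwise there are linear functionals $L_0,\ldots,L_{j_0}$, with $L_{j_0}\ne0$, such that $\sum_jL_j(M_\eta^{(j)}(0))=0$ on ${\bf B}_+$. Summing over ${\bf k}=(k_2,\ldots,k_n)\in\{-1,0,1\}^{n-1}$, we have
\[
M_\eta^{(j)}(0)=\sum_{\bf k}\e^{\ii(k_2+\cdots+k_n)\phi}\,r_{j,{\bf k}}(\eta)\prod_{i\ge2}P[k_i]\,\eta_i^{s_{k_i}-1}.
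\]
The function $r_{j,{\bf k}}$ is rational. Its pole along $\eta_2=0$ has order exactly $j$, with leading coefficient $(s_{k_2}-1)\cdots(s_{k_2}-j)\ne0$.

Continue the identity analytically in the complex hyperplane $\eta_2+\cdots+\eta_n=1$. A loop around $\eta_i=0$ multiplies the term with index ${\bf k}$ by $\e^{2\pi\ii a}\e^{-2\pi k_i\omega}$. These multipliers separate the indices, so for each ${\bf k}$,
\[
\sum_jL_j\big(\e^{\ii(k_2+\cdots+k_n)\phi}\big)\,r_{j,{\bf k}}=0 .
\]
The pole of highest order gives $L_{j_0}=0$, a contradiction.

{\it Step 2.} Let $\mathcal M$ be the $\cA$-module generated, by finite sums, by all the $K_Q$. Let $\mathcal N$ be the module of $\cT_n$-valued $\mu\in\cA$ with $J_{3a+3}*\mu\in\mathcal M$. We claim that every nonzero multiplicative functional of $\cA$ maps $\mathcal N$ onto the complexified $\cT_n$.

If $h$ is smooth, then $\e^{-(n-1)\tau}g(y)y^5h(y)\in J_4*\cA_0$. Put $B_{jk}=\e^{-(n-1)\tau}y^{s_k+j-1}$ for $j=0,1,2$ and $k=-1,0,1$. By Step 1, for every $v\in\cT_{n-1}$,
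\[
\sum_kB_{jk}\,P[k]\e^{\ii k\phi}v\in\mathcal M+J_4*\cA_0,\qquad j=0,1,2 .
\]
By Cramer's rule in $\cA$, the same set contains $\det(B_{jk})\,\e^{\ii k'\phi}v$ for $k'=-1,0,1$. By \eqref{frac}, this convolution determinant equals $J_{3a+3}*(c\delta_0+\mu)$ with $\mu\in\cA_0$ and
\[
c=n^{-3a}\det\big(\Gamma(s_k+j)\big)=n^{-3a}\prod_k\Gamma(s_k)\prod_{k<k'}(s_{k'}-s_k)\ne0 .
\]
As $3a+3<4$, the atoms at 0 of the elements of $\mathcal N$ span $\cT_n$.

Now let ${\rm Re}\,z\ge-q$, and note that each $K_Q$ lies in $\mathcal N$. Let $r\to0$ in \eqref{vertex} with $\omega\log r$ fixed modulo $2\pi$. We see that the span of the vectors $\hat K_Q(z)$ contains every $P\,G(\,\cdot+\alpha)$. By \eqref{G} it contains $P\cT_{n-1}=\ker\Pi$. Since $|(z+n-1)^{\pm\ii\omega}|\le\e^{\pi\omega/2}$, Lemma 2 gives
\[
a(z+n-1)^a\,\Pi\hat K_{Q_l}(z)=\Pi M_{Q_l}^0+O(a),\qquad l=1,2,
\]
uniformly in $z$. For small $a$ these two vectors are independent, which proves the claim.

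{\it Step 3.} By Step 2, the determinants of $(2n+1)$-tuples of elements of $\mathcal N$ generate an ideal of $\cA$ contained in no maximal ideal. This ideal therefore contains $\delta_0$, and Cramer's rule gives $\delta_0v\in\mathcal N$ for all $v\in\cT_n$. Hence $J_4v\in\mathcal M$. Apply this to a basis of $\cT_n$, take real parts, and add the finitely many cells involved to the list. This proves (a).

Add also cells whose jets form a basis of $(\cT_{n-1})^5$. Then there are smooth real functions $c_l(\eta)$ such that
\[
\tilde K_\eta:=K_\eta-\sum_lc_l(\eta)K_{Q_l}=\e^{-(n-1)\tau}g(y)y^5h(\eta,y)
\]
with $h$ smooth. Thus $\tilde K_\eta=J_4*\cD\tilde K_\eta$, and $|\cD\tilde K_\eta-\cD\tilde K_{\eta'}|\le C_Q|\eta-\eta'|J_1$ on each cell $Q$. So (b) holds with $N_l(\eta)=c_l(\eta)\delta_0+R_l*\cD\tilde K_\eta$ and $\mu_*=\delta_0+\sum_l|R_l|*J_1$. \qed

\bigskip
{\bf 5. Proof of Theorem 1.} In Steps 1--4 we solve a randomized form of \eqref{main}, in which the point $T(\eta)$ is replaced by a probability density $\nu_\eta$. Step 5 removes the randomization.

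\smallskip
{\it Step 1. Weights.} Let $L\ge2$ be a parameter. For $t>0$ put
\[
w_0(t)=L^{-1}\min\big(1,\e^{-q(t-L)}\big),\qquad w_s=J_s*w_0,\qquad w=w_{6+2a}.
\]
On $(0,\infty)$ the function $w_0$ is nonincreasing and $\e^{qt}w_0(t)$ is nondecreasing. Hence, uniformly in $L$ and $1\le s\le7$,
\begin{equation}\label{w}
w_s(t)\asymp\min(t,1)^sw_0(t),\qquad w_s(t-\tau)\le\e^{q\tau}w_s(t),\qquad |\mu|*w_s\le\|\mu\|\,w_s,
\end{equation}
and $\int w_s\dd t\le C$. Also $w_s'=w_{s-1}-(n-1)w_s$ for $s>1$, and $|J_{s+\ii k\omega}|\le CJ_s$ for $|k|\le3$. Therefore a kernel $E$ of order $j$ and size at most $A$ satisfies
\begin{equation}\label{size}
|(E*w_6)^{(i)}|\le CA\,w_{6+ja-i},\qquad 0\le i\le5,
\end{equation}
with $C$ independent of $a$ and $L$.

\smallskip
{\it Step 2. A positive representation of $H$.} For $m_0<l\le m$ choose $d_l>0$ so small that the sizes of the kernels $d_laK_{Q_l}$ add up to at most $a$. Put $\kappa_l=a\Pi K_{Q_l}$. With determinants taken in $\cA$, define
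\[
Y=a^{-1/2}J_a\Pi H-\sum_{l\ge3}d_l\kappa_l,\qquad \Delta=\det(\kappa_1,\kappa_2),\qquad \beta=a^{-1/2}J_a*\Delta*w_6,
\]
\[
b_1=\det(Y,\kappa_2)*w_6,\qquad b_2=\det(\kappa_1,Y)*w_6,\qquad b_l=d_l\,\Delta*w_6\quad(l\ge3).
\]
Cramer's rule gives $\sum_l\kappa_l*b_l=\beta\,\Pi H$. Hence
\[
\beta H-\sum_laK_{Q_l}*b_l=P\,h\qquad\mbox{with }h(t)\in\cT_{n-1}.
\]

By Lemmas 2 and 3, $Y$ differs from $J_a(d_1\Pi M^0_{Q_1}+d_2\Pi M^0_{Q_2})$ by a kernel of order 1 and size $O(a^{1/2})$. So \eqref{size} gives, uniformly in $t$ and $L$,
\[
b_l=d_l\Delta_0\big(1+O(a^{1/2})\big)w,\qquad \beta=a^{-1/2}\Delta_0\big(1+O(a)\big)w_{6+3a}.
\]
In the same way $\sum_laK_{Q_l}*b_l=O(1)w_{6+3a}$. The $n$th coefficient of this sum is $O(a)w_{6+3a}$, because $M_Q^0[n]=0$. With Lemma 3(a) we obtain
\[
h=\beta\big(1+O(a^{1/2})\big),\qquad h[\pm(n-1)]=\beta\,O(a^{3/2}).
\]
For $1\le i\le2n-1$ let $\alpha_i=2\pi i/(2n-1)$. By \eqref{G},
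\[
\gamma_i:=\frac1{2n-1}\sum_{|k|\le n-1}\frac{h[k]}{G[k]}\,\e^{-\ii k\alpha_i}=\frac{\beta}{2n-1}\Big(\frac1{G[0]}+O(a^{1/2})\Big).
\]
The $\gamma_i$ are real, and comparison of Fourier coefficients gives
\begin{equation}\label{rep}
\sum_laK_{Q_l}*b_l+\sum_i\gamma_i\,P\,G(\,\cdot+\alpha_i)=\beta H .
\end{equation}

Choose $a_0$, independent of $L$, so that for $a<a_0$ Lemmas 4 and 5 apply, $b_l\ge d_l\Delta_0w/2$, and $\gamma_i>0$ on $(0,\infty)$. Fix $a<a_0$. From now on the constants $c,C$ may depend on $a$, but not on $L$ or on the parameter $r$ below. By \eqref{size}, $|\gamma_i^{(k)}(t)|\le C\min(t,1)^{-k}w(t)$ for $0\le k\le5$.

\smallskip
{\it Step 3. Cells near the vertex.} Take a smooth nonnegative partition of unity $(\psi_j)_{j\ge0}$ on $(0,\infty)$ with
\[
{\rm supp}\,\psi_0\subset[1/2,\infty),\qquad {\rm supp}\,\psi_j\subset[2^{-j-1},2^{-j+1}]\ \ (j\ge1),\qquad |\psi_j^{(k)}|\le C2^{jk}\ \ (k\le5).
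\]
Let $0<r\le1/(2n)$. Choose $r_{ij}$ between $\e^{-2\pi/\omega}2^{-12j}r$ and $2^{-12j}r$ with $\omega\log r_{ij}\equiv\alpha_i$ modulo $2\pi$. Define the nonnegative function
\[
u_\eta(t)=a\sum_l1_{Q_l}(\eta)\,b_l(t)+\sum_{i,j}c_{r_{ij}}1_{D_{r_{ij}}}(\eta)\,\psi_j(t)\gamma_i(t).
\]
The functions $\Phi_{ij}=\cD(\psi_j\gamma_i)$ satisfy $|\Phi_{ij}|+|\Phi_{ij}'|\le C2^{5j}w$. By \eqref{w},
\[
|\Phi_{ij}(t-\tau)-\Phi_{ij}(t)|\le C2^{5j}\min(\tau,1)\e^{q\tau}w(t).
\]
It follows from \eqref{rep} that
\begin{equation}\label{u}
\int_{\bf B}K_\eta*u_\eta\dd\eta=\beta H+J_4*\Phi_0,\qquad
\Phi_0=\sum_{i,j}\big(c_{r_{ij}}K_{D_{r_{ij}}}-P\,G(\,\cdot+\alpha_i)\delta_0\big)*\Phi_{ij},
\end{equation}
and \eqref{vertex} gives $|\Phi_0|\le C\sum_j2^{5j}(2^{-12j}r)^{1/2}w\le Cr^{1/2}w$.

Since $\int\psi_j\gamma_i\dd t\le C2^{-7j}$ and $12(n-1)a<6$, the masses $\bar u(\eta)=\int u_\eta\dd t$ are bounded uniformly in $\eta$ and $L$. Choose $\sigma=\sigma(r)>0$, independent of $L$, with $\sigma\bar u\le1/2$.

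\smallskip
{\it Step 4. The randomized solution.} Let $\chi\in C^\infty(\R)$ be a probability density which is positive on $(0,1)$ and zero elsewhere. Put $\chi_s(t)=\chi(t/s)/s$. Take positive numbers $\rho_0>\rho_1>\cdots$ tending to zero such that $\{\eta_2\le\rho_k\}$ meets no $Q_l$, and no $D_{r_{ij}}$ with $j\le k$. Let $s(\eta)=L$ if $\eta_2\ge\rho_0$, and $s(\eta)=2^{-k}$ if $\rho_{k+1}\le\eta_2<\rho_k$. Then
\[
\nu^0_\eta=\sigma u_\eta+\big(1-\sigma\bar u(\eta)\big)\chi_{s(\eta)}
\]
is a probability density for each $\eta\in{\bf B}_+$.

To estimate the contribution of the second term, put $\bar K=\int_{\bf B}(1-\sigma\bar u)K_\eta\dd\eta$. By \eqref{H} and the integrated form of \eqref{u}, $\int\bar K\dd\tau$ lies within distance $C\sigma r^{1/2}$ of $\R H$. Also $|\cD\chi_L|\le Cw$ and $|(\cD\chi_L)'|\le Cw/L$. Hence, by \eqref{H} and \eqref{w}, $\bar K*\cD\chi_L$ lies within distance $C(\sigma r^{1/2}+L^{-1})w$ of $\R H$.

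Further, $|\cD\chi_{2^{-k}}|\le C(k,L)w$, and $\int_{\eta_2\le\rho}\|K_\eta\|\dd\eta\to0$ as $\rho\to0$. Given $r$ and $L$, we may thus take the $\rho_k$ so small that
\[
\Big|\int_{\bf B}(1-\sigma\bar u)\,K_\eta*\cD(\chi_{s(\eta)}-\chi_L)\dd\eta\Big|\le w/L .
\]
Combining these bounds with \eqref{u}, we get
\[
\int_{\bf B}K_\eta*\nu^0_\eta\dd\eta-J_4*\Phi\in\R H,\qquad |\Phi|\le C(\sigma r^{1/2}+L^{-1})w,
\]
where $\Phi$ takes values in a fixed linear complement of $\R H$. Integrating in $t$ and using \eqref{H}, we find $\int\Phi\dd t=0$.

Now put
\[
\nu_\eta=\nu_\eta^0-\sum_l1_{Q_l}(\eta)\,R_l*\Phi .
\]
The corrections have integral zero and are bounded by $C(\sigma r^{1/2}+L^{-1})w$. On the other hand, $\nu^0_\eta\ge c\sigma w$ for $\eta\in\bigcup_lQ_l$. Choose first $r$ small, then $L$ large, and then the $\rho_k$. Then every $\nu_\eta$ is a probability density, and by Lemma 5(a),
\begin{equation}\label{rand}
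\int_{\bf B}(K_\eta*\nu_\eta)(t)\dd\eta\in\R H\qquad\mbox{for almost all }t .
\end{equation}

Each of the polytopes $\{\eta_2\ge\rho_0\}$ and $\{\rho_{k+1}\le\eta_2\le\rho_k\}$ meets only finitely many of the cells $Q_l$ and $D_{r_{ij}}$. Cut it along the hyperplanes of their facets. We obtain a locally finite tiling of ${\bf B}_+$ by cells $\Omega_1,\Omega_2,\ldots$, inside each of which $\nu_\eta$ and all the $1_{Q_l}(\eta)$ do not depend on $\eta$. By construction:

(A) inside $\Omega_i$ we have $\nu_\eta\le C_iw$, and on $\bigcup_lQ_l$ we have $\nu_\eta\ge c_0w$ for some $c_0>0$;

(B) the set $\{\nu_\eta>0\}$ is an interval $(0,t_\eta)$ with $t_\eta\le\infty$, and $t_\eta\le2^{-k}$ when $\eta_2<\rho_k$.

\smallskip
{\it Step 5. Removing the randomization.} Put $c_1=c_0/(2m)$ and
\[
\mathcal V=\Big\{v=(v_1,\ldots,v_m):\ v_l\mbox{ real},\ \ |v_l|\le c_1w,\ \ \int v_l\dd t=0\Big\}.
\]
This convex set is compact and metrizable in the weak topology of $L^2$. For $v\in\mathcal V$, the probability densities $\nu^v_\eta=\nu_\eta-\sum_l1_{Q_l}(\eta)v_l$ satisfy (B), and $\nu^v_\eta\le(C_i+c_0)w$ inside $\Omega_i$.

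Subdivide each $\Omega_i$ into finitely many cells of diameter at most $\epsilon_i$, to be chosen below. In each such small cell $Q$ fix an interior point $\eta_Q$. Let $\pi_Q(\eta)$ be the least $s\ge0$ with $\eta\in\eta_Q+s(Q-\eta_Q)$. The function $1-\pi_Q^{\,n-2}$ is continuous, vanishes on $\partial Q$, and equals 1 only at $\eta_Q$. Under normalized Lebesgue measure on $Q$ it is uniformly distributed on $[0,1]$. For $\eta\in Q$ define $T_v(\eta)\in[0,t_{\eta_Q}]$ by
\[
\int_0^{T_v(\eta)}\nu^v_{\eta_Q}(t)\dd t=1-\pi_Q(\eta)^{n-2},
\]
and put $T_v=0$ where $\eta_2=0$.

The function $T_v$ vanishes on the boundaries of all small cells. By (B), it is therefore a continuous map of ${\bf B}$ into $[0,\infty]$, and it is infinite at only finitely many points. Moreover,
\begin{equation}\label{law}
\int_Q\big(\delta_{T_v(\eta)}-\nu^v_\eta\big)\dd\eta=0\qquad\mbox{for every small cell }Q .
\end{equation}

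Consider the signed measures
\[
\mathcal F_l(v)=\sum_Q\int_QN_l(\eta)*\big(\delta_{T_v(\eta)}-\nu^v_\eta\big)\dd\eta,\qquad l=1,\ldots,m,
\]
where the sum is over all small cells. Every term has total mass zero. By \eqref{law} we may replace $N_l(\eta)$ in it by $N_l(\eta)-N_l(\eta_Q)$. By Lemma 5(b), \eqref{law} and \eqref{w}, the term for $Q\subset\Omega_i$ is then dominated by
\[
2C_{\Omega_i}\epsilon_i|Q|\;\mu_**\nu^v_{\eta_Q}\le C_i'\,\epsilon_i|Q|\,w,
\]
where $C_i'$ depends neither on $v$ nor on the subdivision. Choose $\epsilon_i$ with $C_i'\epsilon_i|\Omega_i|\le2^{-i}c_1$. Then $\mathcal F=(\mathcal F_1,\ldots,\mathcal F_m)$ maps $\mathcal V$ into itself, and the series converges in $L^1$ uniformly in $v$.

The map $\mathcal F$ is weakly continuous. Indeed, if $v^k\to v$ weakly, the distribution functions of $\nu_\eta^{v^k}$ converge pointwise. The limits are strictly increasing on $[0,t_\eta)$, so $T_{v^k}\to T_v$ pointwise. By dominated convergence, each term of $\mathcal F_l(v^k)$ converges against continuous functions of compact support. The uniform bounds then give weak convergence in $L^2$.

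By the Schauder--Tychonoff theorem there is $v\in\mathcal V$ with $\mathcal F(v)=v$. For $T=T_v$, Lemma 5(b) gives
\begin{align*}
\int_{\bf B}K_\eta*\delta_{T(\eta)}\dd\eta
&=\int_{\bf B}K_\eta*\nu^v_\eta\dd\eta+\sum_lK_{Q_l}*\mathcal F_l(v)\\
&=\int_{\bf B}K_\eta*\nu_\eta\dd\eta+\sum_lK_{Q_l}*\big(\mathcal F_l(v)-v_l\big)=\int_{\bf B}K_\eta*\nu_\eta\dd\eta .
\end{align*}
All the integrals converge in $L^1$ by \eqref{H}. In view of \eqref{rand}, $T$ satisfies \eqref{main}.

\smallskip
{\it Step 6. Conclusion.} Lemma 1 provides a semidefinite $U$ with $\Xb\ind V_n$. It vanishes only on the finitely many rays where $T=\infty$. On $\{\eta_2<\rho_0\}$ we have $T\le1$. On $\{\eta_2\ge\rho_0\}$ the density of the random vector $\eta$ is bounded, and by \eqref{law} and (A),
\[
\int_{\eta_2\ge\rho_0}\e^{pT(\eta)}\dd\eta\le{\rm const}\cdot\int\e^{pt}w(t)\dd t<\infty,
\]
because $p<q$. Hence $\E(S_n/Z_n)^p<\infty$, and Theorem 1 is proved. \qed

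\bigskip
{\bf 6. Proof of Theorem 2.} The notation of Sections 4 and 5 is not used here. For a gamma distribution, $\Xb$ is independent of the scale-invariant statistic $V_n$. Assume conversely that $\Xb\ind V_n$, and let $f$ be the density of $F$.

\smallskip
{\it Step 1. The density of the mean.} Let $r=S_n/\Xb$ and $\lambda_i=(X_{(i)}-\Xb)/S_n$, so that $V_n=rU(\lambda)$. The triple $(\Xb,r,\lambda)$ has density proportional to $x^{n-1}r^{n-2}\prod_if(x(1+r\lambda_i))$. Put $r_0=1/(2n)$. Integration over $1\le x\le2$, $r\le r_0$ shows that the density of $\lambda$ is bounded away from zero on ${\bf A}_n$. So the moment condition implies \eqref{M}. It also implies
\[
\Prob(V_n\le v,\ r>r_0)\le\Prob(S_n/Z_n>r_0/v)=o(v^{n-1}),\qquad v\to0 .
\]
On $\{r\le r_0\}$ we may use dominated convergence, by \eqref{M}. For every compact interval $I\subset(0,\infty)$ this gives
\[
v^{-(n-1)}\Prob(\Xb\in I,\ V_n\le v)\longrightarrow c_n\int_{{\bf A}_n}U^{-(n-1)}\dd\lambda\,\int_Ix^{n-1}f(x)^n\dd x,\qquad c_n>0 .
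\]
By independence, $\Prob(\Xb\in I)$ is proportional to the last integral. The convolution $f^{*n}$ is continuous on $(0,\infty)$, as one sees by singling out the largest summand. Hence, for some $c>0$,
\begin{equation}\label{conv}
nf^{*n}(nx)=c\,x^{n-1}f(x)^n,\qquad x>0 .
\end{equation}
For definite $U$ this relation is an intermediate step in [9]. We show that it alone forces $f$ to be gamma.

\smallskip
{\it Step 2. A priori bounds.} With $\varphi(x)=xf(x)$, equation \eqref{conv} reads
\begin{equation}\label{phi}
c\,\varphi(x)^n=n\,(\varphi*f^{*(n-1)})(nx).
\end{equation}
For the norms of $L^k({\rm d}x/x)$, Jensen's inequality gives $c\|\varphi\|_{nk}^n\le n\|\varphi\|_k$. Iterating from $\|\varphi\|_1=1$, we get $\varphi\le C_1:=\max(1,(n/c)^{1/(n-1)})$.

Let $L(s)=\int\e^{-sx}f(x)\dd x$. Whenever $L(s)<\infty$, the density $f_s=\e^{-sx}f/L(s)$ satisfies \eqref{conv} with the same $c$. So
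\begin{equation}\label{up}
\varphi(x)\le C_1\e^{sx}L(s).
\end{equation}
Thus $\log X$ has density at most $C_1$ under $f_s$. For $s>0$, let $m(s)$ be the mean of $f_s$. It follows that the variance $-m'(s)$ is at least $m(s)^2/C_2$, with $C_2$ depending only on $C_1$. Integrating, we get $m(s)\le C_2/s$. Consequently
\[
|\log L(s)-\log L(s')|\le C_2|\log(s/s')|,\qquad F(2C_2/s)\ge L(s)/2,
\]
the latter by Markov's inequality for $f_s$.

Next, restrict the $n-1$ summands in \eqref{phi} to $(0,x]$. The ratio $\varrho=\varphi/F$ is seen to satisfy $c\varrho(x)^n\ge n\min_{[x,nx]}\varrho$. So the minimum of $\varrho$ over $[x_0,n]$ is either attained in $[1,n]$ or is at least $(n/c)^{1/(n-1)}$. Hence $\varrho$ is bounded away from zero on $(0,n]$. Altogether $\varphi(x)\asymp L(1/x)$ on $(0,n]$, and
\begin{equation}\label{osc}
|\log f(xu)-\log f(x)|\le C(1+|\log u|),\qquad 0<x\le1,\quad 0<u\le n .
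\end{equation}

{\it Step 3. A concave function.} Choose $\alpha>0$ with $n^{n\alpha}\Gamma(\alpha)^n/\Gamma(n\alpha)=c$. This is possible because the left side tends to $\infty$ as $\alpha\to0$ and to $0$ as $\alpha\to\infty$. Put $h(x)=x^{1-\alpha}f(x)$ and $\psi=\log h$, and let $W/n$ have the Dirichlet$(\alpha,\ldots,\alpha)$ law. Then \eqref{conv} becomes
\begin{equation}\label{mean}
h(x)^n=\E\prod_ih(xW_i).
\end{equation}
By \eqref{osc}, $\psi(xW_1)$ is integrable, and Jensen's inequality gives $\E\psi(xW_1)\le\psi(x)$.

The function $k(u)=\E(u-W_1)_+-(u-1)_+$ is positive on $(0,n)$, zero elsewhere, and $O(u^{\alpha+1})$ at $0$. Define
\[
\Psi(x)=\int_0^n\frac{k(u)}{u^2}\,\psi(xu)\dd u=\int_0^\infty\big[\E(y-xW_1)_+-(y-x)_+\big]\frac{\psi(y)}{y^2}\dd y .
\]
In the sense of distributions, $\Psi''(x)=x^{-2}(\E\psi(xW_1)-\psi(x))\le0$. So $\Psi$ is concave, and in particular bounded above on $(0,1]$. By \eqref{osc}, $\Psi=k_0\psi+O(1)$ there, with $k_0=\int k(u)u^{-2}\dd u$. Hence $\ell:=\limsup_{x\to0}h(x)$ is finite.

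\smallskip
{\it Step 4. A maximum principle.} Let $s_*=\inf\{s:L(s)<\infty\}$ and $s>s_*$. The function $\e^{-sx}h(x)$ satisfies \eqref{mean} and, by \eqref{up}, tends to $0$ at infinity. If its supremum exceeded $\ell$, it would be attained at some $x_0$. Then \eqref{mean} would make the function constant on $(0,nx_0)$, contrary to the definition of $\ell$. So $h(x)\le\ell\e^{sx}$ for all $s>s_*$. In particular $\ell>0$ and $s_*>-\infty$.

Multiply $f$ and $h$ by $\e^{-s_*x}/\ell$, keeping the notation. The new $f$ need not be integrable, but \eqref{conv}, \eqref{osc}, \eqref{mean} and the concavity of $\Psi$ persist. Now
\[
h\le1,\qquad\limsup_{x\to0}h(x)=1,\qquad\int\e^{\epsilon x}f(x)\dd x=\infty\quad\mbox{for all }\epsilon>0 .
\]
Take $x_j\to0$ with $h(x_j)\to1$. Since $h(x_j)^n\le\E h(x_jW_1)$, we have $\psi(x_j\,\cdot)\to0$ in measure on $(0,n)$. By \eqref{osc} and dominated convergence, $\Psi(x_j)\to0$. Thus $\Psi(0+)=0$.

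\smallskip
{\it Step 5. The slope at infinity.} Fix $\epsilon>0$. There are arbitrarily large $N$ with $\int_N^{N+1}f\ge\e^{-\epsilon N}$. For such $N$ we have $f^{*n}\ge\e^{-\epsilon N}\min_{[1,n+2]}f^{*(n-1)}$ on $[N+2,N+2+n]$. Put $R=2+(N+2)/n$. By \eqref{conv}, for large $N$,
\[
\log f\ge-2\epsilon R\qquad\mbox{on }[1,2]\cup[R-2,R-1].
\]

Let $b(x)=\log(x(R-x))$, and let $x$ minimize $\log f+\sqrt R\,b$ over $[1,R-1]$. Suppose that $2\le x\le R-2$, and put $d=\min(x,R-x)$. Consider the points $x_i=x+dz_i$ with $\sum_iz_i=0$, all $|z_i|\le1/2$, and $|z_1|\ge1/4$. They lie in $[1,R-1]$, and these configurations have $(n-1)$-dimensional measure bounded away from zero. Since $b''\le-4/(9d^2)$ on $[x-d/2,x+d/2]$, we have $\sum_ib(x_i)\le nb(x)-1/72$. By minimality,
\[
\prod_if(x_i)\ge\e^{\sqrt R/72}f(x)^n .
\]
For large $R$ this contradicts \eqref{conv}.

So the minimum is attained in $[1,2]\cup[R-2,R-1]$. As $0\le b\le2\log R$, it follows that $\psi\ge-3\epsilon R$ on $[1,R-1]$ for large $N$. Together with \eqref{osc} this gives $\Psi((R-1)/n)\ge-3\epsilon k_0R-C$. Since $\epsilon$ is arbitrary, $\limsup_{x\to\infty}\Psi(x)/x\ge0$.

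But $\Psi$ is concave and $\Psi(0+)=0$, so $\Psi(x)/x$ is nonincreasing. Hence $\Psi\ge0$. As $\psi\le0$ is continuous, we get $\psi\equiv0$. The original density is therefore $\ell x^{\alpha-1}\e^{s_*x}$, and integrability forces $s_*<0$. Theorem 2 is proved. \qed

\bigskip
{\bf 7. Final comments and two questions.} The base function in Theorem 1 comes from a fixed point theorem and is not explicit. We have not estimated the number of rays on which it vanishes. The construction also needs a small shape parameter $a$, because it is the singularity of $f$ at the origin that produces the concentration in Lemma 4. Thus we have proved the exponent $n-1$ to be sharp for the densities admitted in Theorem A, but not for the bounded densities of Corollary 3.

\smallskip
{\bf Question 1.} {\it Is there an example as in Theorem 1 with a bounded density?}

\smallskip
{\bf Question 2.} {\it In the normal characterization of {\rm [5]}, can definiteness fail on finitely many rays while $\Xb\ind Z_n$ holds for a non-normal positive continuous density on $\R$?}

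\bigskip
\begin{center}
REFERENCES
\end{center}

\noindent 1. D.\,V. Anosov, ``On an integral equation from statistics'', {\it Vestnik Leningrad Univ.} {\bf 19} (1964), 151--154. (In Russian)

\noindent 2. A. Dvoretzky, A. Wald, J. Wolfowitz, ``Elimination of randomization in certain statistical decision procedures and zero-sum two-person games'', {\it Ann. Math. Statist.} {\bf 22} (1951), 1--21.

\noindent 3. I.\,M. Gelfand, D.\,A. Raikov, G.\,E. Shilov, {\it Commutative Normed Rings}, Chelsea, New York, 1964.

\noindent 4. C.\,C. Heyde, ``On a property of the lognormal distribution'', {\it J. Roy. Statist. Soc. Ser. B} {\bf 25} (1963), 392--393.

\noindent 5. C.-Y. Hu, G.\,D. Lin, ``Characterizations of the normal distribution via the independence of the sample mean and the feasible definite statistics with ordered arguments'', {\it Ann. Inst. Statist. Math.} {\bf 74} (2022), 473--488.

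\noindent 6. T.-Y. Hwang, C.-Y. Hu, ``On a characterization of the gamma distribution: the independence of the sample mean and the sample coefficient of variation'', {\it Ann. Inst. Statist. Math.} {\bf 51} (1999), 749--753.

\noindent 7. T.-Y. Hwang, C.-Y. Hu, ``On some characterizations of population distributions'', {\it Taiwanese J. Math.} {\bf 4} (2000), 427--437.

\noindent 8. L.\,B. Klebanov, ``A remark on independence of a tubular statistic and the sample mean'', {\it Theory Probab. Appl.} {\bf 16} (1971), 732--733.

\noindent 9. G.\,D. Lin, J.\,M. Stoyanov, ``New characterizations of the gamma distribution via independence of two statistics by using Anosov's theorem'', {\it Theory Probab. Appl.} {\bf 69} (2025), 592--604; arXiv:2207.11473.

\noindent 10. A.\,M. Kagan, Yu.\,V. Linnik, C.\,R. Rao, {\it Characterization Problems in Mathematical Statistics}, Wiley, New York, 1973. (Chapter 4 gives an account of [1] in English.)

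\noindent 11. E. Lukacs, ``A characterization of the gamma distribution'', {\it Ann. Math. Statist.} {\bf 26} (1955), 319--324.

\noindent 12. M.\,L. Mehta, {\it Random Matrices}, 3rd ed., Elsevier, Amsterdam, 2004.

\end{document}
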